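\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{{\rm e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Proving Exact Recovery for Truncated Amplitude Flow\\ via a Convex Majorant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Wang, Giannakis, and Eldar that \emph{truncated amplitude flow} (TAF) recovers a vector $\bm{x}\in\R^n$, up to sign and at a geometric rate, from $\mathcal{O}(n)$ Gaussian equations $y_i=|\langle\bm{a}_i,\bm{x}\rangle|^2$. The main observation is that the errors caused by wrong signs and by truncation are dominated by a single hinge function. The resulting bound is convex and vanishes at $\bm{x}$, so it only has to be checked on one sphere, where an elementary integral and Gaussian concentration suffice. The guarantee for the \emph{orthogonality-promoting} initialization is read off one block of its eigenvector equation. The proof covers the original basin of radius $\|\bm{x}\|/10$, all truncation levels $\gamma\ge1/2$, all step sizes up to $1$, and the default parameters of the algorithm. It uses only textbook concentration and covering bounds.
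\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that an unknown $\bm{x}\in\R^n$ is observed through the $m$ equations
\begin{equation}\label{eq:quad}
y_i=|\langle\bm{a}_i,\bm{x}\rangle|^2,\quad 1\le i\le m,
\end{equation}
where the known vectors $\bm{a}_i\sim\mathcal{N}(\bm{0},\bm{I}_n)$ are independent. Finding $\pm\bm{x}$ from these data is the real Gaussian \emph{phase retrieval} problem. The TAF algorithm of Wang, Giannakis, and Eldar~\cite{taf} works with the amplitudes $\psi_i:=\sqrt{y_i}$. It computes a rough estimate from the $\bm{a}_i$'s best aligned with $\pm\bm{x}$, and then takes gradient steps that omit the equations whose signs look unreliable. The main theorem of~\cite{taf} states that this succeeds with $m=\mathcal{O}(n)$ equations.

The theorem is delicate because the iterates depend on the data. The gradient must therefore be controlled at all points near $\bm{x}$ at once, with an error proportional to the distance from $\bm{x}$, even though it is discontinuous.

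\subsection{Prior art}

The proof in~\cite{taf} runs through three propositions and seven lemmas. For the initialization, it studies order statistics of paired chi-square variables. For the gradient stage, it follows~\cite{wf,twf} in verifying a local regularity condition. Discarded equations and wrong signs are treated separately, using two Lipschitz surrogates for indicator functions, Cauchy-distributed ratios, and a bound on $\frac1m\sum_i(\bm{a}_i^\T\bm{h})^4$. This last bound is derived for a fixed $\bm{h}$. It cannot hold for all $\bm{h}$ when $m=\mathcal{O}(n)$, as the direction $\bm{h}=\bm{a}_1$ shows.

The other analyses known to us concern the untruncated iteration or its relatives. The regularity condition is verified in~\cite{rwf} for the untruncated iteration and in~\cite{saf} for a smoothed loss. The guarantee for sparse TAF in~\cite{sparta} is also stated without truncation. Tan and Vershynin~\cite{tv} control wrong signs in the Kaczmarz method by VC theory and chaining. Hand, Leong, and Voroninski~\cite{hlv} prove uniform concentration of a discontinuous matrix-valued function, and deduce convergence within relative distance $10^{-3}$. Closest to our argument is that of Soltanolkotabi~\cite{solt}, who bounds the one-step error directly, controls wrong signs by a Lipschitz majorant, and reaches relative distance $1/15$. As in~\cite{rwf,solt,hlv}, we compare the update with a least-squares step.

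The initialization is related to the null vector method of Chen, Fannjiang, and Liu~\cite{null}, and a variant is analyzed under more general assumptions by Duchi and Ruan~\cite{dr}. From this line of work, including~\cite{taf}, we take the idea that selecting equations preserves the symmetry of the directions orthogonal to $\bm{x}$. Our eigenvector step is the usual perturbation argument of Davis--Kahan type~\cite{dk}, written out in full.

\subsection{This paper}

We bound the gradient error by a \emph{convex} function. Replacing a sign error by a hinge is a familiar device in classification~\cite{svm}, but we have not seen it used for this purpose. It simplifies the proof in three ways. One scalar inequality handles both kinds of error for all $\gamma\ge1/2$. Convexity reduces all distances from $\bm{x}$ to a single one. Finally, the only expectation needed is the integral of a squared hinge, which is small enough to give the radius $1/10$. No regularity condition, smoothing of indicators, or fourth-moment estimate is required. The untruncated iteration is included as the case $\gamma=\infty$.

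Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:main} states the theorem. Section~\ref{sec:proof} proves it, using two probabilistic lemmas that are established in the Appendix.

\section{Truncated Amplitude Flow}\label{sec:alg}

Write $\bm{A}:=[\bm{a}_1~\cdots~\bm{a}_m]^\T$, $\bm{\psi}:=[\psi_1~\cdots~\psi_m]^\T$, and $\dist(\bm{z},\bm{x}):=\min\{\|\bm{z}-\bm{x}\|,\|\bm{z}+\bm{x}\|\}$. Norms are Euclidean for vectors and spectral for matrices. We set $\sgn(0):=0$ and $t_\pm:=\max\{\pm t,0\}$, applied entrywise to vectors.

\subsection{Truncated gradient stage}

Given a step size $\mu>0$ and a truncation level $\gamma$, one iteration maps $\bm{z}$ to
\begin{equation}\label{eq:update}
\bm{z}^+:=\bm{z}-\frac{\mu}{m}\bm{A}^\T\bm{v},\qquad
v_i:=\begin{cases}
\bm{a}_i^\T\bm{z}-\psi_i\sgn(\bm{a}_i^\T\bm{z}),&|\bm{a}_i^\T\bm{z}|\ge\psi_i/(1+\gamma),\\
0,&\text{otherwise.}
\end{cases}
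\end{equation}
Equation $i$ is called \emph{kept} in the first case and \emph{discarded} in the second. When $\gamma=\infty$, all equations are kept.

\subsection{Initialization stage}

Given an integer $k$, let $\mathcal{I}$ index the $k$ largest ratios $\psi_i/\|\bm{a}_i\|$; this set is denoted by $\overline{\mathcal{I}}_0$ in~\cite{taf}. The initial estimate is
\begin{equation}\label{eq:init}
\bm{z}_0:=\frac{\|\bm{\psi}\|}{\sqrt m}\,\tilde{\bm{z}}_0,\qquad
\tilde{\bm{z}}_0\ \text{a unit leading eigenvector of}\ \ \bm{Y}:=\frac1k\sum_{i\in\mathcal{I}}\frac{\bm{a}_i\bm{a}_i^\T}{\|\bm{a}_i\|^2}.
\end{equation}

\begin{algorithm}[h]
\caption{TAF, as introduced in~\cite{taf}}\label{alg:taf}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\bm{A}$, $\bm{\psi}$, and parameters $k,\mu,\gamma$ (defaults: $k=\lceil m/6\rceil$, $\mu=0.6$, $\gamma=0.7$).
\STATE {\bfseries Initialize} $\bm{z}_0$ by \eqref{eq:init}.
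\STATE {\bfseries Iterate} $\bm{z}_{t+1}:=\bm{z}_t^+$ by \eqref{eq:update} for $t=0,1,\ldots$
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

\begin{theorem}[Exact recovery]\label{thm:main}
There are universal constants $C$ and $n_0$ with the following property. Fix $n\ge n_0$, $\bm{x}\in\R^n$, and $0<\rho\le1/10$. Let $\psi_i=|\bm{a}_i^\T\bm{x}|$ for independent $\bm{a}_i\sim\mathcal{N}(\bm{0},\bm{I}_n)$, $1\le i\le m$, where
\[
m\ge5k\qquad\text{and}\qquad k\ge C\rho^{-2}n.
\]
Then both statements below hold on an event of probability at least $1-7\e^{-n}$.
\begin{enumerate}
\item[i)] The initial estimate \eqref{eq:init} satisfies
\begin{equation}\label{eq:basin}
\dist(\bm{z}_0,\bm{x})\le\rho\|\bm{x}\|.
\end{equation}
\item[ii)] For every $\mu\in(0,1]$, every $\gamma\in[1/2,\infty]$, and every starting point obeying \eqref{eq:basin}, the iterates of Algorithm~\ref{alg:taf} satisfy
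\begin{equation}\label{eq:rate}
\dist(\bm{z}_t,\bm{x})\le\rho\,(1-\mu/15)^t\,\|\bm{x}\|,\quad t=0,1,2,\ldots
\end{equation}
\end{enumerate}
\end{theorem}

This yields \cite[Theorem 1]{taf}, whose hypothesis reads $m\ge c_1k\ge c_2n$, with $c_1=5$, $c_2=5C\rho^{-2}$, $\mu_0=1$, and $\nu=\mu/15$. The failure probabilities allowed there exceed $(m+5)\e^{-n/2}$, and hence exceed $7\e^{-n}$. As in that theorem, the signal is fixed before the $\bm{a}_i$'s are drawn, while the starting point in ii) may depend on them.

\begin{remark}
The default $k=\lceil m/6\rceil$ obeys $m\ge5k$ once $m\ge30$, so it is covered. The proof in~\cite{taf} does not reach this case, since it needs $2.4/(1+\log(m/k))$ to be small. On the other hand, our constant $C$ is large, and does not account for the small ratios $m/n$ at which TAF works in simulations.
\end{remark}

\section{Proofs}\label{sec:proof}

We use Hoeffding's inequality $\Prob\big({\rm Bin}(m,p)\le(p-t)m\big)\le\e^{-2mt^2}$ for $t\ge0$~\cite{hoeffding}, and the four standard facts below. In the last two, $K$ is a universal constant, $d\le n\le N$, and $\bm{G}\in\R^{N\times d}$ has independent rows that are either all standard Gaussian or all uniform on the sphere of radius $\sqrt d$. Both laws are isotropic and subgaussian with a universal constant.

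\begin{enumerate}
\item[(F1)] A sphere of radius $r$ in $\R^n$ has an $\epsilon$-net of at most $(1+2r/\epsilon)^n$ points \cite[Lemma 5.2]{vershynin}.
\item[(F2)] An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t\ge0$ with probability at most $\e^{-t^2/(2L^2)}$ \cite[Proposition 5.34]{vershynin}.
\item[(F3)] With probability at least $1-2\e^{-n}$, all singular values of $\bm{G}$ are within $K\sqrt n$ of $\sqrt N$ \cite[Theorem 5.39]{vershynin}.
\item[(F4)] For fixed $\bm{\xi}\in\R^N$, one has $\|\bm{G}^\T\bm{\xi}\|\le K\sqrt n\,\|\bm{\xi}\|$ with probability at least $1-\e^{-n}$.
\end{enumerate}
To obtain (F4), note that $\Prob(\bm{\xi}^\T\bm{G}\bm{q}>t\|\bm{\xi}\|)\le\e^{1-ct^2}$ for each unit vector $\bm{q}$, with $c>0$ universal \cite[Proposition 5.10]{vershynin}. The norm $\|\bm{G}^\T\bm{\xi}\|$ is at most twice the maximum of $\bm{\xi}^\T\bm{G}\bm{q}$ over a $\frac12$-net of at most $5^d$ unit vectors, so a union bound with $t=K\sqrt n/2$ applies.

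Next, we normalize. If $\bm{x}=\bm{0}$, all iterates vanish. Otherwise, scaling and rotation reduce the problem to $\bm{x}=\bm{e}_1$. Neither stage of TAF changes when some $\bm{a}_i$ is replaced by $-\bm{a}_i$, so we may orient every row to have $\bm{a}_i^\T\bm{x}\ge0$. Thus, from now on,
\begin{equation}\label{eq:normal}
\bm{A}=\big[\,|\bm{g}|~~\bm{B}\,\big],\qquad\bm{A}\bm{x}=\bm{\psi}=|\bm{g}|,
\end{equation}
where $[\bm{g}~\bm{B}]$ is an $m\times n$ standard Gaussian matrix and $|\cdot|$ acts entrywise.

Choose $C$ large enough that $m\ge10^7n$ and $\delta:=K\sqrt{n/k}\le\rho/16$. In particular, $\delta<0.01$. Row signs do not affect singular values, so by (F3) the event
\begin{equation}\label{eq:iso}
\mathcal{E}:=\big\{\text{all singular values of }\bm{A}/\sqrt m\text{ lie in }[1-\delta,1+\delta]\big\}
\end{equation}
fails with probability at most $2\e^{-n}$.

\subsection{Accuracy of the initialization}

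\begin{proposition}\label{prop:init}
On $\mathcal{E}$, outside an event of probability at most $4\e^{-n}$, the estimate \eqref{eq:init} obeys $\dist(\bm{z}_0,\bm{x})\le16\delta$.
\end{proposition}

Put $d:=n-1$, let $\bm{b}_i^\T$ be the $i$-th row of $\bm{B}$, and write
\[
\frac{\sqrt d\,\bm{a}_i}{\|\bm{a}_i\|}=\begin{bmatrix}u_i\\ s_i\bm{\omega}_i\end{bmatrix},\qquad
u_i:=\frac{\sqrt d\,\psi_i}{\|\bm{a}_i\|},\quad
s_i:=\frac{\|\bm{b}_i\|}{\|\bm{a}_i\|}\le1,\quad
\bm{\omega}_i:=\frac{\sqrt d\,\bm{b}_i}{\|\bm{b}_i\|}.
\]
Using only the indices $i\in\mathcal{I}$, form the vector $\bm{u}$ of the $u_i$'s, the diagonal matrix $\bm{D}$ of the $s_i$'s, and the matrix $\bm{\Omega}$ with rows $\bm{\omega}_i^\T$. Then
\begin{equation}\label{eq:block}
kd\,\bm{Y}=\begin{bmatrix}\|\bm{u}\|^2&\bm{u}^\T\bm{D}\bm{\Omega}\\ \bm{\Omega}^\T\bm{D}\bm{u}&\bm{\Omega}^\T\bm{D}^2\bm{\Omega}\end{bmatrix}.
\end{equation}
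The next lemma, proved in the Appendix, bounds the three distinct blocks.

\begin{lemma}\label{lem:blocks}
With probability at least $1-4\e^{-n}$,
\[
\|\bm{u}\|\ge1.1\sqrt k,\qquad\|\bm{\Omega}\|^2\le1.1k,\qquad\|\bm{\Omega}^\T\bm{D}\bm{u}\|\le K\sqrt n\,\|\bm{u}\|.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:init}]
Write $\tilde{\bm{z}}_0=[\beta~\bm{q}^\T]^\T$, choosing its sign so that $\beta\ge0$. The largest eigenvalue $\lambda$ of \eqref{eq:block} is at least $\|\bm{u}\|^2$, so Lemma~\ref{lem:blocks} gives $\lambda-\|\bm{\Omega}\|^2\ge\|\bm{u}\|^2/11$. The lower block of the eigenvector equation reads $\lambda\bm{q}=\beta\,\bm{\Omega}^\T\bm{D}\bm{u}+\bm{\Omega}^\T\bm{D}^2\bm{\Omega}\bm{q}$. Since $\beta\le1$ and $\|\bm{D}\|\le1$,
\[
\|\bm{q}\|\le\frac{\|\bm{\Omega}^\T\bm{D}\bm{u}\|}{\lambda-\|\bm{\Omega}\|^2}\le\frac{11K\sqrt n}{\|\bm{u}\|}\le10\delta.
\]
Hence $\|\tilde{\bm{z}}_0-\bm{x}\|^2=2(1-\beta)\le2(1-\beta^2)=2\|\bm{q}\|^2\le(15\delta)^2$. On $\mathcal{E}$ we also have $\|\bm{z}_0-\tilde{\bm{z}}_0\|=\big|\|\bm{A}\bm{x}\|/\sqrt m-1\big|\le\delta$. The triangle inequality finishes the proof.
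\end{proof}

\subsection{Exact recovery by the gradient iterations}

\begin{proposition}[Local contraction]\label{prop:contract}
On $\mathcal{E}$, outside an event of probability at most $\e^{-n}$,
\[
\|\bm{z}^+-\bm{x}\|\le(1-\mu/15)\,\|\bm{z}-\bm{x}\|
\]
for all $\mu\in(0,1]$, all $\gamma\in[1/2,\infty]$, and all $\bm{z}$ with $\|\bm{z}-\bm{x}\|\le1/10$.
\end{proposition}

Let $\bm{h}:=\bm{z}-\bm{x}$. If every equation were kept and had the correct sign, the vector $\bm{v}$ in \eqref{eq:update} would be the least-squares residual $\bm{A}\bm{h}$. The key step is a deterministic bound on the difference.

\begin{lemma}\label{lem:hinge}
For all $\bm{h}\in\R^n$, $\gamma\in[1/2,\infty]$, and $1\le i\le m$,
\begin{equation}\label{eq:hinge}
|v_i-\bm{a}_i^\T\bm{h}|\le\tfrac12\big(\bm{a}_i^\T(\bm{x}+5\bm{h})\big)_-.
\end{equation}
\end{lemma}

\begin{proof}
Drop the index and put $w:=\bm{a}^\T\bm{h}$. By \eqref{eq:normal}, $\bm{a}^\T\bm{z}=\psi+w$, and the claim is that $2|v-w|\le\max\{-\psi-5w,0\}$.
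\begin{itemize}
\item If the equation is kept and $\psi+w>0$, then $v=w$.
\item If it is kept and $\psi+w\le0$, then $v-w\in\{\psi,2\psi\}$, while $-\psi-5w\ge4\psi$.
\item If it is discarded, then $v=0$ and $\psi+w<2\psi/3$, that is, $3w<-\psi\le0$. Hence $-\psi-5w\ge-2w=2|v-w|$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
Over all $\gamma\ge1/2$, the worst error $|v-w|$ jumps to $\psi/3$ as $w$ falls below $-\psi/3$, and to $2\psi$ as $w$ falls below $-\psi$. The hinge in \eqref{eq:hinge} follows the line through these two corners.
\end{remark}

Lemma~\ref{lem:hinge} leads to the function
\[
\Phi(\bm{p}):=\frac{1}{\sqrt m}\,\|(\bm{A}\bm{p})_-\|,\qquad\bm{p}\in\R^n.
\]
Up to the factor $1/\sqrt m$, this is the distance from $\bm{A}\bm{p}$ to the nonnegative orthant. It is therefore convex, and $\Phi(\bm{x})=0$. These two properties give the following lemma its short proof in the Appendix.

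\begin{lemma}\label{lem:phi}
On $\mathcal{E}$, outside an event of probability at most $\e^{-n}$, one has $\Phi(\bm{p})\le0.36\,\|\bm{p}-\bm{x}\|$ for all $\bm{p}$ with $\|\bm{p}-\bm{x}\|\le1/2$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:contract}]
Since $\|5\bm{h}\|\le1/2$, Lemmas~\ref{lem:hinge} and~\ref{lem:phi} give
\[
\frac{1}{\sqrt m}\|\bm{v}-\bm{A}\bm{h}\|\le\frac12\Phi(\bm{x}+5\bm{h})\le0.9\,\|\bm{h}\|.
\]
By \eqref{eq:update},
\[
\bm{z}^+-\bm{x}=(1-\mu)\bm{h}+\mu\Big(\bm{I}_n-\frac1m\bm{A}^\T\bm{A}\Big)\bm{h}-\frac{\mu}{m}\bm{A}^\T(\bm{v}-\bm{A}\bm{h}).
\]
On $\mathcal{E}$ we have $\|\bm{I}_n-\bm{A}^\T\bm{A}/m\|\le0.021$ and $\|\bm{A}\|\le1.01\sqrt m$. Consequently,
\[
\|\bm{z}^+-\bm{x}\|\le(1-\mu+0.021\mu+0.909\mu)\|\bm{h}\|\le(1-\mu/15)\|\bm{h}\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conclusions of both propositions hold except with probability at most $(2+4+1)\e^{-n}$. Part i) follows because $16\delta\le\rho$. For part ii), the map $\bm{z}\mapsto\bm{z}^+$ is odd, so we may assume $\|\bm{z}_0-\bm{x}\|\le\rho\le1/10$. By induction, Proposition~\ref{prop:contract} keeps all iterates in this ball and yields \eqref{eq:rate}.
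\end{proof}

\section{Conclusion}

A TAF step differs from a least-squares step by at most a multiple of the distance from $\bm{A}(\bm{x}+5\bm{h})$ to the orthant of the true signs. This convex bound reduces local convergence to one estimate on one sphere. Together with a direct eigenvector calculation, it proves the exact recovery theorem of~\cite{taf}. Because Lemma~\ref{lem:hinge} is deterministic, it may also be useful for other real measurement ensembles. Complex measurements, whose phases vary continuously, would need a different inequality.

\appendix

\subsection{Proof of Lemma~\ref{lem:blocks}}

As $n\to\infty$, $\|\bm{a}_i\|^2/d\to1$ in probability, so $u_i$ converges in law to $|Z|$ with $Z\sim\mathcal{N}(0,1)$. Since $\Prob(|Z|\ge1.1)>0.27$, there is a universal $n_0\ge2$ such that $\Prob(u_i\ge1.1)\ge1/4$ for $n\ge n_0$. By Hoeffding's inequality, at least $m/5\ge k$ of the independent variables $u_1,\ldots,u_m$ are at least $1.1$, except with probability $\e^{-m/200}\le\e^{-n}$. The vector $\bm{u}$ consists of the $k$ largest $u_i$'s, which gives the first bound.

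Now condition on all the pairs $(\psi_i,\|\bm{b}_i\|)$. This fixes $\mathcal{I}$, $\bm{u}$, and $\bm{D}$. The direction of $\bm{b}_i$ is independent of its length and of $\psi_i$, so the $k$ rows of $\bm{\Omega}$ are conditionally independent and uniform on the sphere of radius $\sqrt d$. By (F3), $\|\bm{\Omega}\|^2\le(1+\delta)^2k\le1.1k$, except with probability $2\e^{-n}$. By (F4) with $\bm{\xi}=\bm{D}\bm{u}$, the third bound holds except with probability $\e^{-n}$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:phi}}

Since $\Phi$ is convex and $\Phi(\bm{x})=0$, it suffices to show that $\Phi\le0.18$ on the sphere $\mathcal{S}:=\{\bm{p}:\|\bm{p}-\bm{x}\|=1/2\}$.

Fix $\bm{p}\in\mathcal{S}$. Let $\alpha>0$ be its first entry and $\sigma\le1/2$ the norm of its other entries. The angle between $\bm{p}$ and $\bm{x}$ is at most $\arcsin(1/2)=\pi/6$, so $\sigma/\alpha\le1/\sqrt3$. By \eqref{eq:normal}, $\bm{a}_i^\T\bm{p}$ is distributed as $\alpha\psi_i-\sigma Z$, with $Z\sim\mathcal{N}(0,1)$ independent of $\psi_i$. The density of $\psi_i$ is at most $\sqrt{2/\pi}$, and $\E[Z_+^3]=\sqrt{2/\pi}$. Therefore
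\begin{align*}
\E\big[\Phi(\bm{p})^2\big]=\E\big[(\sigma Z-\alpha\psi_1)_+^2\big]
&\le\sqrt{\frac2\pi}\;\E\int_0^\infty(\sigma Z-\alpha t)_+^2\,{\rm d}t\\
&=\sqrt{\frac2\pi}\,\frac{\sigma^3\,\E[Z_+^3]}{3\alpha}
=\frac{2\sigma^3}{3\pi\alpha}\le\frac{1}{6\sqrt3\,\pi}<0.176^2,
\end{align*}
and so $\E[\Phi(\bm{p})]<0.176$.

The maps $t\mapsto|t|$ and $t\mapsto t_-$ are $1$-Lipschitz. Hence, as a function of the $mn$ standard Gaussian entries of $[\bm{g}~\bm{B}]$, $\Phi(\bm{p})$ is Lipschitz with constant $\|\bm{p}\|/\sqrt m\le1.5/\sqrt m$. Using (F2) and $m\ge10^7n$,
\[
\Prob\big(\Phi(\bm{p})>0.178\big)\le\exp\big(-0.002^2\,m/4.5\big)\le\e^{-8n}.
\]
By (F1), $\mathcal{S}$ has a $0.001$-net of at most $1001^n\le\e^{7n}$ points. Except with probability $\e^{-n}$, we thus have $\Phi\le0.178$ on the whole net. On $\mathcal{E}$, the function $\Phi$ is $1.01$-Lipschitz in $\bm{p}$, so $\Phi\le0.178+0.00101<0.18$ on all of $\mathcal{S}$.\hfill$\square$

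\end{document}
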